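\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{A Short Proof of Threshold Optimality for Constrained Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns restless bandits whose arms have two hidden states, give noisy binary feedback and are only intermittently available. Kaza, Meshram, Mehta and Merchant showed that the single-armed problem has an optimal policy of threshold type when the transition probabilities $p_{00}$ and $p_{10}$ are close enough. We give a short proof of their theorem. It rests on one observation: averaging a function over the Bayes posterior does not enlarge the range of its slopes. The proof uses neither convexity nor derivatives, and treats both signs of $p_{00}-p_{10}$ at once. It needs only the weaker condition $\beta|p_{00}-p_{10}|<1/2,$ where $\beta$ is the discount factor. The same observation gives indexability under this condition.
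\end{abstract}

\section{Introduction}
Restless multi-armed bandits model the sharing of a scarce resource among processes that keep evolving whether or not they are served. In sensor scheduling, for example, a controller picks a few links in each slot and learns about their quality only from acknowledgements. Some sensors may also be out of service for a while. Kaza, Meshram, Mehta and Merchant \cite{KMMM} describe such systems by \textit{constrained restless multi-armed bandits}.

\subsection{Constrained restless bandits}
Whittle's relaxation \cite{Whittle} reduces the scheduling problem to one for a single arm, which is paid a subsidy whenever it is not played. This is the constrained restless single-armed bandit (CRSAB). Let $p_{ij}$ be its transition probabilities, and let $\eta_i$ and $\rho_i$ be the reward and the success probability in state $i.$ Put $b=(\eta_1-\eta_0)/(\rho_1-\rho_0)$ and $c=\max\{1,b\}.$ The main result of \cite{KMMM}, Theorem~1 there, is that the optimal policy is of threshold type in the belief if
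\begin{equation}
\begin{aligned}
&0<p_{00}-p_{10}<\frac{b}{b+3c+1}\quad\text{or}\\
&0<p_{10}-p_{00}<\frac{b}{b+c+1}.
\end{aligned}
\label{eq:old}
\end{equation}
Theorem~2 there asserts indexability in the same range. As $c\geq b,$ either condition implies $|p_{00}-p_{10}|<1/2.$

\subsection{Related work}
If a play reveals the state, the value of playing is affine in the belief. Liu and Zhao \cite{LiuZhao} used this to obtain threshold optimality and indexability for arms that are always available.

With noisy feedback this value is no longer affine. Meshram, Manjunath and Gopalan \cite{MMG} bounded the Lipschitz constant of the value function and deduced that the advantage of playing is monotone. The same plan appears in \cite{Mehta}, where unavailable arms may be played, and in \cite{KMMM}. We follow it too. In \cite{KMMM} it is carried out by proving convexity, differentiating the Bellman equation through the Bayes updates, and estimating the resulting terms separately for each sign of $p_{00}-p_{10}.$

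Later work treats arms that are always available. For $\rho_0=0$ and $p_{00}>p_{10},$ Liu, Weber and Zhang \cite{LWZ} obtain threshold optimality when $\beta(p_{00}-p_{10})\leq 1/(2+\rho_1),$ and indexability when also $\beta\leq1/2.$ Ni\~no-Mora \cite{NinoMora} studies that model through partial conservation laws, which he verifies analytically in some threshold regimes and tests numerically in the remaining one. Krishna, Meshram and Kaza \cite{KMK} give a Lipschitz argument for multi-state arms whose state is revealed by a play. For a positively correlated two-state chain, their condition reduces to $\beta(p_{00}-p_{10})\leq1/2.$ Thus our constant $1/2$ already occurs in the noiseless case.

Our key lemma combines two classical ideas. Bayesian updating preserves monotone functions, as in Albright \cite{Albright} and Lovejoy \cite{Lovejoy}. A linear operator that preserves monotone functions and fixes affine ones also preserves Lipschitz constants; the Bernstein operator, whose Lipschitz property is studied in \cite{BEP}, is the familiar example.

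\subsection{Contributions}
We prove the threshold theorem of \cite{KMMM}, for both of its availability models, whenever $\beta|p_{00}-p_{10}|<1/2.$ This contains \eqref{eq:old} for every $\beta\in(0,1).$

The simplification comes from splitting the belief update into an observation and a Markov transition. The observation, which is the nonlinear part, keeps slopes inside any given interval. The transition multiplies them by $p_{00}-p_{10}.$ So there are no error terms to estimate, and the theorem reduces to computing the length of one interval. As a by-product, two subsidies cannot share a threshold, and indexability follows.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:crsab} proves the two theorems, and Section~\ref{sec:conc} concludes. The two lemmas on slopes are proved in the Appendix.

\section{Model Description and Preliminaries}
\label{sec:model}
We use the model of \cite{KMMM}. The hidden state of the arm is a Markov chain on $\{0,1\}$ with transition probabilities $p_{ij}.$ Its availability $y\in\{0,1\}$ is observed. An available arm ($y=1$) may be played ($a=1$) or not ($a=0$). An unavailable arm admits only $a=0.$ We write $\mathcal{A}_1=\{0,1\}$ and $\mathcal{A}_0=\{0\}.$

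A play in state $i$ earns $\eta_i$ and produces a success signal with probability $\rho_i,$ where
\[
0\leq\eta_0<\eta_1\leq1,\qquad 0\leq\rho_0<\rho_1\leq1.
\]
There is no signal without a play. The belief $\pi$ is the conditional probability of state $0.$ We set
\[
\eta(\pi)=\pi\eta_0+(1-\pi)\eta_1,\quad
\rho(\pi)=\pi\rho_0+(1-\pi)\rho_1.
\]

\subsection{Availability models}
\subsubsection{Stochastic}
Given availability $y$ and action $a,$ the arm is available in the next slot with probability $\theta^a_y.$

\subsubsection{Semi-deterministic}
The same rule applies when $y=1,$ but every outage lasts exactly $T_0\geq1$ slots.

The numbers $\theta^a_y\in[0,1]$ are arbitrary but do not depend on $\pi.$ This is the setting of the threshold theorem of \cite{KMMM}: the assumption is stated in Lemmas~2 and~3 there, from which the theorem is derived. Remark~\ref{rem:theta} shows that it cannot be dropped.

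\subsection{Problem formulation}
Fix a subsidy $w\in\mathbb{R},$ paid in each slot without a play, and a discount factor $\beta\in(0,1).$ The aim is to maximize the expected discounted sum of rewards and subsidies from a given state $(\pi,y).$ Throughout,
\[
\Delta:=\eta_1-\eta_0>0,\qquad
\lambda:=\beta(p_{00}-p_{10})\in(-1,1).
\]

\section{Constrained restless single armed bandit}
\label{sec:crsab}
The belief is updated in two stages.
\begin{enumerate}
\item After a play, a success or a failure gives the posterior
\[
\sigma_1(\pi)=\frac{\pi\rho_0}{\rho(\pi)}\quad\text{or}\quad
\sigma_0(\pi)=\frac{\pi(1-\rho_0)}{1-\rho(\pi)},
\]
respectively. We take $\sigma_1\equiv0$ if $\rho_0=0,$ and $\sigma_0\equiv1$ if $\rho_1=1.$ These maps multiply the odds $\pi/(1-\pi)$ by $\rho_0/\rho_1<1$ and by $(1-\rho_0)/(1-\rho_1)>1.$ Hence both are nondecreasing, and $\sigma_1\leq\sigma_0.$
\item The transition of an available arm, played or not, then applies the affine map
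\[
\gamma(\pi)=p_{10}+(p_{00}-p_{10})\pi.
\]
For an unavailable arm it applies a map $\bar\gamma.$ As in \cite{KMMM}, this is either $\gamma$ or the constant $p_{10}/(p_{01}+p_{10}).$
\end{enumerate}
The updates $\Gamma_1,\Gamma_0$ of \cite{KMMM} are thus $\gamma\circ\sigma_1$ and $\gamma\circ\sigma_0.$ The posterior average of $g:[0,1]\to\mathbb{R}$ is
\[
Bg(\pi):=\rho(\pi)\,g(\sigma_1(\pi))+(1-\rho(\pi))\,g(\sigma_0(\pi)).
\]

\subsection{Value functions}
For a bounded function $f(\pi,y),$ put
\[
f^a_y(\pi):=\theta^a_yf(\pi,1)+(1-\theta^a_y)f(\pi,0).
\]
The discounted continuation values are
\begin{align*}
P^1f(\pi,1)&=\beta\,B(f^1_1\circ\gamma)(\pi),\\
P^0f(\pi,1)&=\beta\,f^0_1(\gamma(\pi)),\\
P^0f(\pi,0)&=
\begin{cases}
\beta\,f^0_0(\bar\gamma(\pi)) & \text{(stochastic),}\\
\beta^{T_0}f(\bar\gamma^{T_0}(\pi),1) & \text{(semi-deterministic),}
\end{cases}
\end{align*}
where $\bar\gamma^{T_0}$ is the $T_0$-fold iterate. The action values are
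\[
\mathcal{L}^1f=\eta+P^1f,\qquad \mathcal{L}^0f=w+P^0f,
\]
with $w(1-\beta^{T_0})/(1-\beta)$ in place of $w$ at $y=0$ in the semi-deterministic model. Each $P^a$ is linear, and $\|P^af\|\leq\beta\|f\|$ in the supremum norm. The optimal value function $V$ is the unique bounded solution of the Bellman equation
\begin{equation}
V(\pi,y)=\max_{a\in\mathcal{A}_y}\mathcal{L}^aV(\pi,y).
\label{eq:bellman}
\end{equation}
By the contraction principle, value iteration converges to $V.$ The advantage of playing is
\[
D(\pi):=\mathcal{L}^1V(\pi,1)-\mathcal{L}^0V(\pi,1).
\]

\subsection{Structural results}
\begin{definition}[Threshold type policy]
\label{def:threshold}
The optimal policy is of threshold type if $D>0$ on $[0,1],$ or $D<0$ on $[0,1],$ or $D$ vanishes at some $\pi_T\in[0,1]$ and is positive for $\pi<\pi_T$ and negative for $\pi>\pi_T.$
\end{definition}

As in the proof of \cite[Theorem~1]{KMMM}, a tie at an endpoint is allowed. One occurs, for instance, when $w=\eta_1.$

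We say that $g:[0,1]\to\mathbb{R}$ has \emph{slopes in} $J=[m,M]$ if
\[
\frac{g(\pi')-g(\pi)}{\pi'-\pi}\in J\qquad\text{for all }\pi<\pi'.
\]
Equivalently, $g(\pi)-m\pi$ and $M\pi-g(\pi)$ are nondecreasing. The property is therefore preserved by convex combinations, maxima and pointwise limits. For a function of $(\pi,y)$ it is required for each $y.$

\begin{lemma}
\label{lem:slopes}
Let $J$ be a compact interval.
\begin{enumerate}
\item If $g$ has slopes in $J,$ then so does $Bg.$
\item Suppose $0\in J$ and $\lambda J\subseteq J.$ If $f$ has slopes in $J,$ then every $P^af(\cdot,y),$ $a\in\mathcal{A}_y,$ has slopes in $\lambda J.$
\end{enumerate}
\end{lemma}
See Appendix~A for the proof.

The immediate reward has slope $-\Delta$ or $0.$ We therefore look for an interval $I$ with
\begin{equation}
I=[-\Delta,0]+\lambda I.
\label{eq:I}
\end{equation}
Matching midpoints and lengths shows that \eqref{eq:I} holds for the compact interval with
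\[
\text{midpoint }\ \frac{-\Delta}{2(1-\lambda)}
\quad\text{and length }\ \ell:=\frac{\Delta}{1-|\lambda|}.
\]
It contains $0,$ since $1-\lambda\geq1-|\lambda|.$ By \eqref{eq:I}, it contains $\lambda I.$

\begin{lemma}
\label{lem:value}
In both availability models, $V$ has slopes in $I,$ and every $P^aV(\cdot,y),$ $a\in\mathcal{A}_y,$ has slopes in $\lambda I.$
\end{lemma}
See Appendix~B for the proof. The threshold theorem follows at once.

\begin{theorem}
\label{thm:threshold}
Let $\beta|p_{00}-p_{10}|<1/2,$ as is the case under \eqref{eq:old}. Then, in both availability models and for every subsidy, $D$ is continuous and strictly decreasing. In particular, the optimal policy is of threshold type.
\end{theorem}
\begin{IEEEproof}
We have $D=\eta-w+P^1V(\cdot,1)-P^0V(\cdot,1).$ By Lemma~\ref{lem:value}, both continuation values have slopes in the same interval $\lambda I,$ whose length is $|\lambda|\ell.$ So $D$ is Lipschitz, and each of its slopes is at most
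\[
-\Delta+|\lambda|\ell=-\Delta\,\frac{1-2|\lambda|}{1-|\lambda|}<0.
\]
A continuous, strictly decreasing function falls under one of the three cases of Definition~\ref{def:threshold}.
\end{IEEEproof}

\begin{remark}
\label{rem:theta}
The Bellman equations in \cite{KMMM} are written for probabilities $\theta^a_y(\pi)$ that are affine in the current belief, a case which is then left out of the analysis. The theorem is false in that generality. In the stochastic model, take
\begin{gather*}
\theta^1_1(\pi)=\pi,\quad \theta^0_1=1,\quad \theta^0_0=0,\quad w=0,\quad \beta=0.9,\\
p_{00}=0.9,\quad p_{10}=0.8,\\
\eta_0=\rho_0=0.5,\quad \eta_1=\rho_1=0.6.
\end{gather*}
Then \eqref{eq:old} holds, $V\geq0$ and $V(\cdot,0)=0.$ All updated beliefs lie in $[0.8,0.9].$ The infimum $v$ of $V(\cdot,1)$ on this interval satisfies $v\geq0.5+0.72v,$ so $v>1.$ Thus $D(0)\leq0.6-0.9v<0.$ At $\pi=1$ both actions lead to the state $(0.9,1),$ so $D(1)=0.5>0.$ These signs are incompatible with Definition~\ref{def:threshold}.
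\end{remark}

\subsection{Indexability}
The same lemmas also give \cite[Theorem~2]{KMMM}. From here on, a subscript $w$ records the subsidy.

\begin{definition}[Indexability]
The arm is indexable if $w<w'$ and $D_w(\pi)\leq0$ always imply $D_{w'}(\pi)\leq0.$
\end{definition}

The argument in \cite{KMMM} relies on $D_w$ being decreasing in $w.$ That does not follow just from the monotonicity of the two action values, and we will not need it.

Put $U_w:=V_w-w/(1-\beta).$ In both availability models, \eqref{eq:bellman} becomes
\begin{equation}
\begin{aligned}
U_w(\cdot,1)&=\max\{\eta-w+P^1U_w(\cdot,1),\,P^0U_w(\cdot,1)\},\\
U_w(\cdot,0)&=P^0U_w(\cdot,0),
\end{aligned}
\label{eq:U}
\end{equation}
and $D_w$ is the first entry of the maximum minus the second.

\begin{lemma}
\label{lem:unique}
Let $|\lambda|<1/2$ and $z\in[0,1].$ If $D_w(z)=D_{w'}(z)=0,$ then $w=w'.$
\end{lemma}
\begin{IEEEproof}
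By Theorem~\ref{thm:threshold}, under both subsidies playing is optimal on $[0,z]$ and not playing is optimal on $[z,1].$ Hence $H:=U_w-U_{w'}$ satisfies
\begin{align}
H&=w'-w+P^1H &&\text{if $y=1$ and $\pi\leq z$,}\label{eq:H1}\\
H&=P^0H &&\text{if $y=0$ or $\pi\geq z$.}\label{eq:H0}
\end{align}
Let $K\geq0$ be least such that $H$ has slopes in $[-K,K].$ It is finite by Lemma~\ref{lem:value}. By Lemma~\ref{lem:slopes}, the right sides of \eqref{eq:H1} and \eqref{eq:H0} are $|\lambda|K$-Lipschitz in $\pi.$ So is $H,$ because both equations hold at $(z,1).$ Thus $K\leq|\lambda|K,$ so $K=0$ and $H$ does not depend on $\pi.$ Now \eqref{eq:H0} at $\pi=z$ gives $\|H\|\leq\beta\|H\|.$ Hence $H=0,$ and \eqref{eq:H1} gives $w=w'.$
\end{IEEEproof}

\begin{theorem}
Let $\beta|p_{00}-p_{10}|<1/2.$ In both availability models, each belief $\pi$ has an index $W(\pi)\in\mathbb{R}$ such that $D_w(\pi)$ has the sign of $W(\pi)-w$ for all $w\in\mathbb{R}.$ In particular, the CRSAB is indexable.
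\end{theorem}
\begin{IEEEproof}
From \eqref{eq:U}, $\|U_w-U_{w'}\|\leq|w-w'|/(1-\beta).$ So $w\mapsto D_w(\pi)$ is continuous, and by Lemma~\ref{lem:unique} it has at most one zero. It remains to find its sign for large $|w|.$

If $w>\eta_1,$ then $U_w=0$ solves \eqref{eq:U}, and $D_w(\pi)=\eta(\pi)-w<0.$

For the other end, suppose $D_w(\pi)\leq0.$ Then \eqref{eq:U} gives $|U_w(\pi,y)|\leq\beta\|U_w\|$ for both $y.$ By Lemma~\ref{lem:value}, $U_w$ is $\ell$-Lipschitz in the belief, so $\|U_w\|\leq\beta\|U_w\|+\ell.$ Therefore
\[
0\geq D_w(\pi)\geq-w-2\|U_w\|\geq-w-\frac{2\ell}{1-\beta}.
\]
It follows that $D_w(\pi)>0$ whenever $w<-2\ell/(1-\beta).$
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}
Threshold optimality for the CRSAB follows from the fact that posterior averaging preserves intervals of slopes, and so does indexability. The resulting condition $\beta|p_{00}-p_{10}|<1/2$ does not involve the rewards, the feedback noise or the availability parameters. It is used only in the final inequality in the proof of Theorem~\ref{thm:threshold}. We leave open whether it can be removed.

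\section*{Appendix}
\subsection*{A. Proof of Lemma~\ref{lem:slopes}}
\begin{IEEEproof}
1) Let $h$ be nondecreasing and let $\pi<\pi'.$ Then
\begin{align*}
Bh(\pi')&\geq\rho(\pi')h(\sigma_1(\pi))+(1-\rho(\pi'))h(\sigma_0(\pi))\\
&\geq Bh(\pi).
\end{align*}
The first step holds because $\sigma_1$ and $\sigma_0$ are nondecreasing. The second holds because $\rho(\pi')\leq\rho(\pi)$ and $h(\sigma_1(\pi))\leq h(\sigma_0(\pi)).$ So $Bh$ is nondecreasing.

Also, $B$ is linear and fixes affine functions, since
\[
\rho(\pi)\sigma_1(\pi)+(1-\rho(\pi))\sigma_0(\pi)=\pi.
\]
Write $J=[m,M]$ and take $h(\pi)=g(\pi)-m\pi,$ then $h(\pi)=M\pi-g(\pi).$ We find that $Bg(\pi)-m\pi$ and $M\pi-Bg(\pi)$ are nondecreasing, as required.

2) The convex combinations $f^a_y$ have slopes in $J.$ The map $g\mapsto\beta\,g\circ\gamma$ multiplies slopes by $\lambda,$ and by part~1, $B$ keeps them in $\lambda J.$ A semi-deterministic outage gives slopes in $\lambda^{T_0}J\subseteq\lambda J.$ If $\bar\gamma$ is constant, then $P^0f(\cdot,0)$ has slope $0\in\lambda J.$
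\end{IEEEproof}

\subsection*{B. Proof of Lemma~\ref{lem:value}}
\begin{IEEEproof}
Suppose $f$ has slopes in $I.$ By Lemma~\ref{lem:slopes}, each $\mathcal{L}^af(\cdot,y)$ has slopes in $[-\Delta,0]+\lambda I=I,$ and hence so does the maximum over $a\in\mathcal{A}_y.$ Starting value iteration from $f=0,$ all iterates therefore have slopes in $I,$ and so does their limit $V.$ The claim on $P^aV$ is Lemma~\ref{lem:slopes} applied to $V.$
\end{IEEEproof}

\end{document}
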